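\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Mob}{Mob}

\title{\bf Matrix Dyson Equation for Centered Random Matrices with Tree Decay of Cumulants: the Critical Exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study centered Hermitian random matrices whose joint cumulants obey a spanning tree bound with decay $(1+\mathrm{distance})^{-s}$ and with constants that may depend on the order of the cumulant. We show that the Matrix Dyson Equation describes the empirical eigenvalue distribution of every such ensemble if and only if $s\ge 3/4$. For $s<3/4$ we construct complex Hermitian matrices for which the equation predicts the semicircle law, while the true limit is any prescribed law with compact infinite support that shares sufficiently many moments with the semicircle. For $s\ge3/4$ we prove convergence by the moment method after a deterministic truncation. The moments of the untruncated matrix can diverge whenever $s<1$.
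\end{abstract}

\section{Introduction}

The limiting eigenvalue distribution of a Wigner matrix depends on its entries only through their variance. For a centered Hermitian $N\times N$ matrix $H$ with weakly correlated entries one expects, in the same way, that only the operator $\cS(R)=\E HRH$ matters. The prediction is given by the Matrix Dyson Equation (MDE)
\begin{equation}\label{MDE}
-M(z)^{-1}=z+\cS(M(z)),\qquad z\in\mathbb{H}=\{\mathrm{Im}\,z>0\}.
\end{equation}
Exactly one solution has $\mathrm{Im}\,M(z)>0$ \cite{HRS}, and its normalized trace is the Stieltjes transform of the self-consistent density of states.

Dubova \cite{Dub} confirmed this prediction by the moment method. She assumed that covariances decay exponentially in the distance between the entries, and that higher cumulants decay along a minimal spanning tree. In this paper we determine how far the decay can be weakened. We replace the exponential by the power $(1+\mathrm{distance})^{-s}$ and, as in \cite{EKS,Rek}, allow a constant depending on the order of the cumulant. The prediction holds throughout this class exactly when $s\ge3/4$. For comparison, such correlations are summable only for $s>2$, and the spectral moments can diverge for every $s<1$.

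In the first part of the paper we construct an example for each $s<3/4$ (Theorem \ref{thm:example}). Its covariances are nearly those of the Gaussian Unitary Ensemble (GUE), and its higher cumulants are uniformly small. Nevertheless, its limiting spectrum differs from that of the Gaussian matrix with the same covariance. The matrix has a large block with a non-semicircular spectrum. The cumulants of this block are cancelled, entry by entry, by those involving a delocalized subspace of dimension $\sqrt N$, which is too small to affect the limit.

In the second part we prove convergence for $s\ge3/4$, including the endpoint (Theorem \ref{thm:law}). The exponent comes from the following balance. The long-range part of $\cS(I)$ can have about $N^{2-2s}$ large eigenvalues, and these directions have to be suppressed. In a cumulant of high order this costs a factor $N^{1-s}$ per entry, while the decay gains $N^{1/2-s}$ per entry.

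The closest earlier results need summable decay. Local laws, which are much finer than the statements considered here, were proved in \cite{AEK} for decay faster than any power. In \cite{EKS} they were proved under a tree bound with $s>12$ for functions of the entries, and more generally under summability and mixing conditions. The exponent $s>2$ appears in the moment bounds of Reker \cite{Rek} and in the recent works \cite{EHR,EL}. Non-summable correlations have been treated under other hypotheses: for stationary fields \cite{BMP,CHS}, for Gaussian matrices and independent sums \cite{BBvH,BvH}, and under scaling conditions that force all moments to converge to those of the semicircle \cite{HKW,KTV}. We know of no earlier publication that determines the critical exponent for weak convergence under the tree bound.

Several of our tools come from elsewhere. The example uses the relation between cyclic cumulants of entries and free cumulants \cite{CMSS}, and the genus expansion \cite{MS}. Its positivity argument is in the spirit of the superconvergence theorem \cite{BV}. The convergence proof uses multiscale power counting \cite{Wei}, the expression of cumulants through independent copies \cite{Leh}, and a matrix version of free Appell polynomials \cite{Ans}. Interpolation of trace inequalities plays a related role in \cite{BBvH,BvH}.

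\section{Main results}

\subsection{Random matrices with polynomially decaying correlations}

For each $N$ let $H=N^{-1/2}W$, where $W=(w_{xy})_{x,y=1}^N$ is a Hermitian random matrix whose entries have all moments. The distance between index pairs is
\[
\rho(xy,zt)=\min\{|x-z|+|y-t|,\ |x-t|+|y-z|\}.
\]
For $s>0$ we consider the following assumptions.
\begin{enumerate}
\item[(A)] (Centering) $\E w_{xy}=0$ for all $x,y$.
\item[(B$_s$)] (Tree decay) For each $k\ge2$ there is $c_k$, independent of $N$, such that for all index pairs $\alpha_1,\dots,\alpha_k$
\[
|\kappa(w_{\alpha_1},\dots,w_{\alpha_k})|\le c_k\prod_{\{i,j\}\in E(T_{min})}(1+\rho(\alpha_i,\alpha_j))^{-s}.
\]
Here $\kappa$ is the joint cumulant, and $T_{min}$ is a spanning tree on $\{1,\dots,k\}$ of minimal total length for the lengths $\rho(\alpha_i,\alpha_j)$.
\end{enumerate}
We write $L^{(N)}$ for the empirical eigenvalue distribution of $H$, $S^{(N)}(z)$ for its Stieltjes transform, and $\langle R\rangle=N^{-1}\Tr R$. The semicircle law is always the one on $[-2,2]$.

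The notation $a\prec b$ means $a\le C_\delta N^\delta b$ for every $\delta>0$. If $a$ is random, this is required of its $L^q$ norm for every finite $q$.

\subsection{Failure of the MDE for $s<3/4$}

\begin{thm}\label{thm:example}
For each $0<s<3/4$ there is an integer $k_0$ with the following property. Let $\mu$ be a probability measure on $\mathbb{R}$ with compact infinite support, whose first $2k_0$ moments are those of the semicircle law. Then there are complex Hermitian matrices satisfying {\rm (A)} and {\rm (B$_s$)} such that:
\begin{enumerate}
\item[(i)] Uniformly in the indices, $\kappa(w_{xy},w_{yx})=1+o(1)$, and every other cumulant of order $k\ge2$ is $O_k(N^{-s(k-1)})$.
\item[(ii)] $\langle M(z)\rangle$ converges to the Stieltjes transform of the semicircle law.
\item[(iii)] $L^{(N)}$ converges weakly to $\mu$ almost surely.
\end{enumerate}
\end{thm}

For instance, one may multiply the semicircle density by $1+cU$, where $U$ is its orthogonal polynomial of degree $2k_0+1$ and $c\ne0$ is small. The theorem is proved in Section \ref{sec:example}.

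\begin{rem}
The construction gives no bound on the growth of $c_k$ in $k$. It therefore does not settle the threshold when this growth is restricted, as in the constant-free inequality printed in \cite{Dub}. Nor does it address decay conditions for arbitrary functions of the entries, as in \cite{EKS}.
\end{rem}

\subsection{Validity of the MDE for $s\ge3/4$}

\begin{thm}\label{thm:law}
Let $H$ be real symmetric or complex Hermitian and satisfy {\rm (A)} and {\rm (B$_s$)} with $s\ge3/4$. Then for every $z\in\mathbb{H}$
\[
\lim_{N\to\infty}\E\big|S^{(N)}(z)-\langle M(z)\rangle\big|=0 .
\]
\end{thm}

This extends \cite[Theorem 2.2]{Dub}, whose proof also uses centering. No flatness, stationarity or mixing is assumed. The proof is in Section \ref{sec:law}.

\begin{rem}
Add $N^{-s/2}\xi$ to every entry of a GUE matrix $W$, where $\xi$ is one independent standard Gaussian variable. Then (A) and (B$_s$) hold, but $\E\langle H^{2k}\rangle\ge N^{k(1-s)-1}$ by Jensen's inequality. So for $s<1$ the theorem cannot be deduced from convergence of the moments of $H$.
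\end{rem}

\section{Construction of the example}\label{sec:example}

We first prescribe all cumulants, which defines a linear functional $\tE$ on polynomials in the entries of $H$. We then show that, up to any fixed degree and for large $N$, this functional is the expectation under a probability measure.

\subsection{The prescribed cumulants}

Put $\eta=(3/4-s)/10$ and $D=\lceil1/\eta\rceil$. Choose $k_0\ge3$ with
\begin{equation}\label{k0}
k_0(3/4-s)>1+D/4,
\end{equation}
and set
\[
r=\lfloor\sqrt N\rfloor,\qquad n=N-r,\qquad v=N^\eta .
\]
Let $\mu_j$ and $\beta_j$ be the moments and free cumulants of $\mu$. Then $\beta_2=1$, and all other $\beta_j$ with $j\le2k_0$ vanish.

There is an orthogonal projection $Q$ of rank $r$ with
\[
Q_{xx}=r/N,\qquad \max_{x\ne y}|Q_{xy}|\prec N^{-3/4}.
\]
Indeed, take $Q_{xy}=N^{-1}\sum_{j\in\mathcal{J}}e^{2\pi \mathrm{i}j(x-y)/N}$ for a uniformly random $r$-element set $\mathcal{J}\subset\mathbb{Z}/N\mathbb{Z}$. Hoeffding's inequality for sampling without replacement and a union bound show that, for some $\mathcal{J}$, all off-diagonal entries are $O(\sqrt{r\log N}/N)$. Let
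\[
P=I-Q,\qquad\Pi_0=P/n,\qquad\Pi_1=Q/r,\qquad\Delta=\Pi_0-\Pi_1 .
\]
The diagonal of $\Delta$ vanishes, so
\begin{equation}\label{entries}
\max_{x,y}|\Delta_{xy}|\prec N^{-5/4},\qquad \max_{x,y}|(\Pi_1)_{xy}|=N^{-1}.
\end{equation}

For a matrix variable $J$ define
\begin{gather*}
T_{k,l}(J)=\frac1k\sum_{\substack{\omega\in\{0,1\}^k\\ \omega_1+\dots+\omega_k=l}}\Tr(\Pi_{\omega_1}J\cdots\Pi_{\omega_k}J),\\
p_k=\sum_{l=0}^k(-1)^l\psi(l)\,T_{k,l},\qquad \psi(l)=\prod_{i=1}^D\Big(1-\frac li\Big).
\end{gather*}
Define $\tE$ by the identity of formal power series $\tE e^{\Tr HJ}=e^{F(J)}$, where
\begin{multline}\label{F}
F=nT_{2,0}+rv^2T_{2,1}+rvT_{2,2}+\sum_{k\ge3}\frac{rv}{k(k-1)}\Tr(\Delta J)^k\\
+\sum_{k\ge k_0}\Big(n\beta_kp_k+\frac{\Lambda_k}2p_k^2\Big).
\end{multline}
The constants $\Lambda_k\ge0$ do not depend on $N$ and will be chosen in Lemma \ref{lem:clt}. The functional $\tE$ is real on real-valued polynomials. It is invariant under conjugation by the group $U(n)\times U(r)$ of unitaries commuting with $Q$.

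\begin{lem}\label{lem:cum}
The cumulants of $W=\sqrt NH$ under $\tE$ satisfy {\rm (A)}, {\rm (B$_s$)}, and statements {\rm (i)} and {\rm (ii)} of Theorem \ref{thm:example}.
\end{lem}

\begin{proof}
The cumulants of order $k$ are $N^{k/2}$ times the $k$th partial derivatives of $F$ at zero. Those of order one vanish, and
\[
\kappa(w_{xy},w_{zt})=\frac NnP_{xt}P_{zy}+\frac{Nv^2}n(P_{xt}Q_{zy}+Q_{xt}P_{zy})+\frac{Nv}rQ_{xt}Q_{zy}.
\]
This is $1+o(1)$ if $(z,t)=(y,x)$. Otherwise its modulus is $\prec v^2N^{-3/4}$, hence $O(N^{-s})$.

By \eqref{entries}, the term of \eqref{F} containing $\Tr(\Delta J)^k$ contributes $\prec rvN^{-3k/4}\le N^{-3(k-1)/4}$. Next, $\psi(l)$ is a linear combination of the $\binom lj$ with $j\le D$. Therefore $p_k$ is a linear combination of traces $\Tr(b_1J\cdots b_kJ)$ in which at most $D$ of the $b_i$ equal $\Pi_1$ and the others equal $\Delta$. Its $k$th derivatives, multiplied by $N^{k/2}$, are $\prec N^{D/4-3k/4}$. By \eqref{k0} they are $O(N^{-1-sk})$ for $k\ge k_0$. So $n\beta_kp_k$ contributes $O(N^{-sk})$ in order $k$, and $p_k^2$ contributes $O(N^{-2sk})$ in order $2k$. This proves (i), and (B$_s$) follows because $1+\rho\le2N$.

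By the covariance formula, $\cS$ takes values in the span of $P$ and $Q$. Hence $M=aP+bQ$, where $a,b\in\mathbb{H}$, $|a|,|b|\le1/\mathrm{Im}\,z$, and
\[
-1/a=z+a+v^2rb/n .
\]
The last term tends to zero, which gives (ii).
\end{proof}

\subsection{Fluctuations of the invariants}

For the rest of this section we use an orthonormal basis adapted to $P$ and $Q$. Write
\[
H=\begin{pmatrix}A&V\\V^*&B_1\end{pmatrix},\qquad B_j=V^*A^{j-2}V\quad(j\ge2),
\]
where $A$ is $n\times n$ and each $B_j$ is $r\times r$. By invariance, $\tE B_j=e_jI$ for real numbers $e_j$. Put $\hat B_j=v^{-1/2}(B_j-e_jI)$.

Fix $d\ge2$. Consider the self-adjoint polynomials of degree at most $d$ in $d$ noncommuting self-adjoint variables, without constant term. Let $f_1,\dots,f_R$ be a basis of this real vector space modulo sums of commutators. Define the real-valued invariants
\[
t_j=\Tr A^j\quad(1\le j\le d),\qquad u_a=\Tr f_a(\hat B_1,\dots,\hat B_d)\quad(1\le a\le R).
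\]

\begin{lem}\label{lem:clt}
The constants $\Lambda_k$ can be chosen so that the following holds for every $d$. There is a semicircular family $\zeta=(\zeta_1,\dots,\zeta_d)$, with trace $\tau$ and positive definite covariance, such that
\begin{equation}\label{means}
v^{-2}e_{j+2}\to\mu_j\ \ (j\ge0),\qquad n^{-1}\tE t_j\to\mu_j,\qquad r^{-1}\tE u_a\to\tau(f_a(\zeta)).
\end{equation}
Moreover, the $\tE$-moments of the vector $(t,u)-\tE(t,u)$ converge to those of a nondegenerate Gaussian vector.
\end{lem}

\begin{proof}
\emph{Step 1: expansion in permutations.} Until Step 4 we take all $\Lambda_k=0$. Then $F=\sum c(k,l)T_{k,l}$ with scalar coefficients. Set $\hat c(k,0)=c(k,0)/n$, and $\hat c(k,l)=c(k,l)/(rv^{l/2})$ for $l\ge1$. Since $\psi(0)=1$, $\psi(1)=\dots=\psi(D)=0$ and $v^D\ge N$, we have
\begin{equation}\label{chat}
\begin{gathered}
\hat c(k,0)\to\beta_k,\qquad \hat c(k,1)=O(v^{3/2}),\\
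\hat c(k,2)=\frac1{k-1},\qquad \hat c(k,l)\to0\quad(l\ge3).
\end{gathered}
\end{equation}

Consider $m$ traces of products of the blocks $A,V,V^*,B_1$, and call each factor a \emph{letter}. When the traces are expanded, letter $i$ becomes an entry $h_{x_iy_i}$. It has \emph{type} $0$ or $1$ according as $y_i$ is among the first $n$ or the last $r$ coordinates. Let $\gamma$ send each letter to the next one in its trace, so that $y_i=x_{\gamma(i)}$. If there are $k^{(a)}$ letters of type $a$, differentiation of $e^F$ gives
\[
\tE\prod_ih_{x_iy_i}=n^{-k^{(0)}}r^{-k^{(1)}}\sum_\pi\prod_{C}c(k_C,l_C)\prod_i\delta_{y_i,x_{\pi(i)}} .
\]
Here $\pi$ runs over permutations of the letters, and $C$ over the cycles of $\pi$. The cycle $C$ has $k_C$ letters, of which $l_C$ have type $1$.

A term survives only if $\varphi=\gamma^{-1}\pi$ preserves types, and then each cycle of $\varphi$ carries one free index. Let $\nu_a$ be $k^{(a)}$ minus the number of cycles of $\varphi$ of type $a$. The joint cumulant of the $m$ traces is therefore
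\begin{equation}\label{expansion}
\sum_\pi n^{-\nu_0}r^{-\nu_1}\prod_Cc(k_C,l_C),
\end{equation}
where $\varphi$ preserves types and $\pi,\gamma$ generate a transitive group. Writing $\#\pi$ for the number of cycles, Euler's formula \cite[Chapter 5]{MS} gives
\begin{equation}\label{euler}
\nu_0+\nu_1=\#\pi+m-2+2g
\end{equation}
with an integer $g\ge0$. For $m=1$, the permutations with $g=0$ are the non-crossing partitions.

\emph{Step 2: traces of $A$ and the numbers $e_j$.} If all letters are $A$, a term of \eqref{expansion} equals $n^{2-m-2g}\prod_C\hat c(k_C,0)$. Hence $n^{-1}\tE t_j\to\mu_j$, and the cumulants of $t$ of order at least three tend to zero. The covariance of $t_i$ and $t_j$ tends to a number $\Sigma_{ij}$ depending only on $\beta_1,\dots,\beta_{i+j}$. For $i,j\le k_0$ it is the GUE value.

Now apply \eqref{expansion} to $re_{j+2}=\tE\Tr B_{j+2}$. Only the last letter has type $1$, so $\pi$ sends it to the first letter. Their cycle has weight $rv^2$ if it has length two, and $O(rv)$ otherwise. In the former case the remaining cycles sum to $\mu_j+o(1)$. Thus $v^{-2}e_{j+2}\to\mu_j$.

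\emph{Step 3: traces containing the $\hat B_j$.} Let each trace be either a power of $A$ or a nonconstant monomial in the $\hat B_j$, with at least one of the second kind. Call the letters of one factor $B_j$ an \emph{excursion}. Its last letter is its only letter of type $1$. By inclusion--exclusion, subtracting the $e_j$ removes from \eqref{expansion} exactly those $\pi$ that leave some excursion invariant. By \eqref{euler}, a remaining term, including the factors $v^{-1/2}$, equals
\begin{equation}\label{term}
r^{2-m-2g}\,(r/n)^{\nu_0-\#\{C:\,l_C=0\}}\prod_C\hat c(k_C,l_C).
\end{equation}

Let $\varphi_0$ agree with $\varphi$ on letters of type $0$ and fix the others. Then $\gamma'=\pi\varphi_0^{-1}$ agrees with $\gamma$ on type $0$ and with $\pi$ on type $1$. Call the orbits of the group generated by $\pi$ and $\gamma'$ \emph{clusters}. A cluster is a union of whole excursions and whole traces of powers of $A$. By transitivity, each cluster contains an excursion.

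Suppose a cluster contains $q_0$, $q_1$ and $q_2$ cycles of $\pi$ with $l_C=0$, $l_C=1$ and $l_C\ge2$ respectively, and $m'$ cycles of $\gamma'$. Let $x$ be its contribution to the exponent of $r/n$ in \eqref{term}. Euler's formula for $\pi,\gamma'$ on the cluster gives
\[
x\ge q_1+q_2+m'-2\ge0 .
\]
If $x\ge1$, then $q_1\le x+1\le 2x$. By \eqref{chat}, the cluster contributes a factor $O((v^3r/n)^x)=o(1)$.

If $x=0$, then $q_1+q_2=m'=1$. The cluster contains no trace of a power of $A$, since that would be a further cycle of $\gamma'$. If $q_1=1$, the cluster would be a single invariant excursion, which has been excluded. Hence $q_2=1$. By \eqref{chat}, the factor is bounded, and it is $o(1)$ unless the cluster consists of exactly two excursions.

Up to an error $o(r^{2-m})$, we are left with pairings of the excursions. In a pair, $\pi$ sends the last letter of each excursion to the first letter of the other. This identifies the column index of each with the row index of the other, exactly as in Wick's formula for $r\times r$ GUE matrices.

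On a pair of excursions of lengths $i$ and $j$, the permutation $\pi$ is an arbitrary non-crossing partition in which one block contains the first and last letters of both. If this block has $i'$ letters in the first excursion and $j'$ in the second, its weight is $1/(i'+j'-1)$. Every other block lies within one excursion. So the total weight of the pair tends to
\[
\Gamma_{ij}=\sum_{i'\le i,\ j'\le j}\frac{\Theta_{ii'}\Theta_{jj'}}{i'+j'-1},
\]
where $\Theta$ is a real triangular matrix with unit diagonal. The Hilbert matrix is positive definite, and hence so is $\Gamma$.

Let $G=(G_1,\dots,G_d)$ be centered jointly Gaussian Hermitian $r\times r$ matrices with $\E(G_i)_{xy}(G_j)_{zt}=\Gamma_{ij}\delta_{xt}\delta_{yz}/r$. We have shown that the $m$th cumulants of $u$ agree with those of $(\Tr f_a(G))_a$ up to $o(r^{2-m})$, and that the mixed cumulants of $t$ and $u$ tend to zero. This proves the last limit in \eqref{means}, with $\zeta$ of covariance $\Gamma$. It also proves convergence of the centered moments to Gaussian ones.

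The limiting covariance of $u$ is positive definite. To see this, change variables linearly so that $\Gamma=I$. Let $f$ be nonzero modulo commutators, written with one monomial from each cyclic class, and let $k\ge1$ be its degree. The variance of the projection of $\Tr f(G)$ onto the $k$th Wiener chaos tends to
\[
\sum_{w\text{ of degree }k}|\text{coefficient of }w\text{ in }f|^2\cdot\#\{\text{rotations fixing }w\}>0 .
\]
The same argument for one GUE matrix shows that $(\Sigma_{ij})_{i,j<k_0}$ is positive definite.

\emph{Step 4: choice of the $\Lambda_k$.} Let $\xi_k$, $k\ge k_0$, be independent centered Gaussians with variances $\Lambda_k$. Let $\tE_\xi$ be the functional of Steps 1--3 with $\beta_k$ replaced by $\beta_k+\xi_k/n$. By \eqref{F}, the full functional $\tE$ is the average of $\tE_\xi$ over $\xi$. Each quantity below is a polynomial of bounded degree in finitely many $\xi_k$, and the error bounds refer to its coefficients.

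The replacement leaves $\hat c(k,1)$ unchanged and changes the other $\hat c(k,l)$ by $O(1/n)$. By Step 2,
\[
\tE_\xi t_j=\tE_0t_j+\sum_k\frac{\partial\mu_j}{\partial\beta_k}\,\xi_k+o(1),
\]
and $e_j$ changes by $O(v^2/n)$. If the $B_j$ are centered under $\tE_\xi$, then by \eqref{term} the mean of $u_a$ changes by $O(r/n)$. Centering them under $\tE$ instead adds to $u_a$ a linear combination of $r,u_1,\dots,u_R$ with coefficients $O(v^2/n)$. Since $rv^2/n\to0$, the mean of $u$ and all cumulants of $(t,u)$ of order at least two change by $o(1)$.

After averaging over $\xi$, the limits \eqref{means} and the Gaussian limit therefore persist. The only change is that $\Sigma_{ij}$ becomes
\[
\Sigma_{ij}+\sum_{k\ge k_0}\Lambda_k\frac{\partial\mu_i}{\partial\beta_k}\frac{\partial\mu_j}{\partial\beta_k}.
\]
The derivative $\partial\mu_j/\partial\beta_k$ is $0$ for $k>j$ and $1$ for $k=j$. So the leading principal minors of order less than $k_0$ are unchanged and positive. For $j\ge k_0$, the $j$th minor is $\Lambda_j$ times the preceding one, plus a quantity depending only on the earlier $\Lambda_k$. We choose the $\Lambda_j$ successively so that all these minors are positive.
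\end{proof}

\subsection{Matrices with given invariants}

\begin{lem}\label{lem:realize}
Fix $d$. Let $(t,u)$ be a sequence of real vectors, indexed by $N$, with $t_j/n\to\mu_j$ and $u_a/r\to\tau(f_a(\zeta))$. Then for large $N$ some Hermitian matrix $H$ has these invariants.
\end{lem}

\begin{proof}
We first choose the $\hat B_j$. Take $d$-tuples $G$ of deterministic Hermitian $r\times r$ matrices of bounded norm that converge in distribution to $\zeta$, for instance typical samples of the Gaussian matrices above. Let $\mathcal{D}=(\mathcal{D}_1,\dots,\mathcal{D}_d)$ be the cyclic gradient, so that $\mathcal{D}f(G)$ is the gradient of $\Tr f$ at $G$. The maps
\[
\mathbb{R}^R\ni\theta\longmapsto\Big(r^{-1}\Tr f_a\Big(G+\sum_b\theta_b\mathcal{D}f_b(G)\Big)\Big)_{a\le R}
\]
are polynomials of bounded degree with convergent coefficients. Their limiting Jacobian at zero is the Gram matrix $\sum_j\tau(\mathcal{D}_jf_a(\zeta)\mathcal{D}_jf_b(\zeta))$.

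This matrix is invertible. Indeed, the monomials in $\zeta$ are linearly independent in $L^2(\tau)$. Moreover, if $f$ is homogeneous of degree $k$ in variables $x_j$, then $\sum_jx_j\mathcal{D}_jf=kf$ modulo commutators. So a nontrivial combination of the $f_a$ has nonzero cyclic gradient. By the inverse function theorem, the maps take the value $u/r$ at some $\theta=o(1)$. This gives bounded matrices $\hat B_1,\dots,\hat B_d$ with the required traces. Set $B_j=e_jI+\sqrt v\,\hat B_j$. By \eqref{means},
\[
B_{j+2}=v^2(\mu_jI+o(1))\quad\text{in operator norm},\qquad0\le j\le d-2 .
\]

Since $\mu$ has infinite support, Gauss quadrature gives distinct nodes $\lambda_0,\dots,\lambda_d$ and weights $\omega_i>0$ with $\sum_i\omega_i\lambda_i^j=\mu_j$ for $0\le j\le d$. The Vandermonde system
\[
\sum_i\lambda_i^jZ_i=B_{j+2},\qquad 0\le j\le d-2,
\]
has a Hermitian solution $Z_i=v^2(\omega_iI+o(1))$. These matrices are positive definite for large $N$. Put
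\[
V^*=(Z_0^{1/2},\dots,Z_d^{1/2},0),\qquad A=\lambda_0I_r\oplus\dots\oplus\lambda_dI_r\oplus A' .
\]
Then $V^*A^jV=B_{j+2}$ for $j\le d-2$, whatever $A'$ is.

Finally, let $A'$ be diagonal with eigenvalues $\lambda_i+\theta_i$ of multiplicities $(\omega_i+o(1))n$. At $\theta=0$ the vector $(n^{-1}\Tr A^j)_{j\le d}$ tends to $(\mu_j)_{j\le d}$. Its Jacobian tends to $(j\omega_i\lambda_i^{j-1})$, which has rank $d$. So we can choose $\theta$ with $\Tr A^j=t_j$ for all $j\le d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Fix $d$. Let $y=(t,u)-\tE(t,u)$, and let $\mathcal{N}$ be the limiting Gaussian law in Lemma \ref{lem:clt}. For a large constant $K$, let $q$ be the real polynomial of degree at most $d$ such that
\[
\int_{|y|\le K}p\,(1+q)\,\mathrm{d}\mathcal{N}=\tE\,p(y)\qquad\text{whenever }\deg p\le d .
\]
The Gram matrix of this linear system converges to an invertible matrix as $K\to\infty$. So the coefficients of $q$ are $O(e^{-cK^2})+o(1)$. Taking first $K$ and then $N$ large, we get $|q|<1$ on the ball. Thus some probability measure on the ball has the same moments as $y$ up to degree $d$. By Carath\'eodory's theorem we may take it finitely supported.

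By \eqref{means} and Lemma \ref{lem:realize}, for large $N$ every point of the ball comes from a Hermitian matrix. Otherwise a sequence of exceptional points would contradict that lemma. Choose one matrix for each atom, sample the atom, and conjugate by an independent Haar element of $U(n)\times U(r)$. Call the resulting random matrix $H_d$.

The polynomial invariants of this group action are generated by traces of products of blocks along closed paths \cite{LP}. A trace with at most $d$ letters is an affine function of $(t,u)$. Hence the Haar average of a polynomial $f$ of degree at most $d$ in the entries is a polynomial of degree at most $d$ in $y$. Since both $\tE$ and the law of $H_d$ are invariant,
\begin{equation}\label{match}
\E f(H_d)=\tE f\qquad\text{whenever }\deg f\le d .
\end{equation}

Choose $N_2<N_3<\cdots$ so that for $N\ge N_d$ this construction works and every sample satisfies $|t_j/n-\mu_j|\le1/d$ for $j\le d$. Let $H=H_d$ for $N_d\le N<N_{d+1}$, written in the original basis. For $N<N_2$ use the GUE. By \eqref{match}, the cumulants of any fixed order are those of Lemma \ref{lem:cum} for all but finitely many $N$. The exceptional $N$ only affect $c_k$. This proves (A), (B$_s$), (i) and (ii).

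Along every sequence of samples, the moments of the eigenvalue distribution of $A$ converge to those of the compactly supported measure $\mu$. By interlacing, the distribution functions for $A$ and $H$ differ by $O(r/N)$. This proves (iii).
\end{proof}

\section{Convergence of the empirical distribution for $s\ge3/4$}\label{sec:law}

It suffices to treat $s=3/4$, so we assume (A) and (B$_{3/4}$) throughout. Fix $\varepsilon>0$ and define
\[
\chi=(I+\varepsilon\cS(I))^{-1},\qquad X=\chi H\chi .
\]
Since $0\le\chi\le I$, we have
\begin{equation}\label{variance}
\E X^2\le\chi\cS(I)\chi\le\varepsilon^{-1}I .
\end{equation}
Constants may depend on $\varepsilon$ until the final proof. Let $m_k^{(N)}$ be the contribution of the non-crossing pairings to the cumulant expansion of $\E\langle X^k\rangle$. Theorem \ref{thm:law} will follow from the next statement.

\begin{prp}\label{prp:moments}
For every $k\ge1$ we have $\E|\langle X^k\rangle-m_k^{(N)}|^2\to0$.
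\end{prp}

\subsection{Notation}

For a random matrix $R$, let $\|R\|$ be its operator norm and $\|R\|_p=(\E\langle|R|^p\rangle)^{1/p}$. The latter are noncommutative $L^p$ norms, so H\"older's inequality and the Riesz--Thorin theorem apply to them \cite{PX}. For tensors, $(\cdot,\cdot)$ is the unnormalized Euclidean scalar product and $\|\cdot\|_F$ is its norm.

Let $U_\theta=\mathrm{diag}(e^{\mathrm{i}\theta x})_{x\le N}$ and $\partial_\theta b=U_\theta bU_\theta^*-b$. Among sequences $b=b^{(N)}$ of deterministic matrices of bounded operator norm, define the $*$-algebras
\begin{align*}
\cA&=\{b:\ \sup_N\|\partial_\theta b\|_2=O(|\theta|^{1/4})\},\\
\cB&=\{b:\ \sup_N\|\partial_\theta b\|_1\to0\text{ as }\theta\to0\}.
\end{align*}
Call a bounded sequence \emph{banded} if $b_{xy}=0$ for $|x-y|>\ell$, with $\ell$ independent of $N$. Banded sequences belong to $\cA$, and $\cA\subset\cB$. Averaging $U_\theta bU_\theta^*$ against Fej\'er kernels approximates any $b\in\cB$ by banded sequences with the same norm bound. The approximation is uniform in $N$ in each norm $\|\cdot\|_p$, $p<\infty$.

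For $b\in\cA$, averaging $\|\partial_\theta b\|_2^2$ over $|\theta|\le2/L$ gives $\sum_{|x-y|\ge L}|b_{xy}|^2\le CNL^{-1/2}$. Summing over dyadic $L$, we obtain
\begin{equation}\label{weighted}
\sum_{x,y}|b_{xy}|^2(1+|x-y|)^{1/2}\prec N .
\end{equation}
If $b$ is banded, then $|\cS(b)_{xt}|\le C(1+|x-t|)^{-3/4}$, because $\rho(xy,zt)\ge|x-t|-|y-z|$. Consequently
\begin{equation}\label{Sband}
\|\cS(b)\|_2\le C,\qquad\|\partial_\theta\cS(b)\|_2\le C|\theta|^{1/4}.
\end{equation}
Taking $b=I$ and using the resolvent identity, we get $\chi\in\cA$.

A \emph{word} in $H$ is a product $Y=Hb_1H\cdots b_{k-1}H$ with $k\ge1$. The factors $H$ are its \emph{letters}, and the deterministic matrices $b_i$ are its \emph{coefficients}. Words in $X$ are defined in the same way. Let $\pi$ be a partition of the letters of $Y_1,\dots,Y_m$. Expand $Y_1\otimes\dots\otimes Y_m$ in entries, and replace each product of random entries by the product of their cumulants over the blocks of $\pi$. We denote the resulting tensor by $K_\pi(Y_1,\dots,Y_m)$, and omit $\pi$ when it has one block.

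Given a partition $\lambda$ of the letters, which we call a \emph{colouring}, assign an independent copy of the random matrix to each block. This gives coloured words $Y_i^\lambda$. The moment--cumulant formula and M\"obius inversion read
\begin{equation}\label{copies}
\E\bigotimes_iY_i^\lambda=\sum_{\pi\le\lambda}K_\pi,\qquad K_\pi=\sum_{\lambda\le\pi}\Mob(\lambda,\pi)\,\E\bigotimes_iY_i^\lambda .
\end{equation}

\subsection{Estimates on a single cumulant}

\begin{lem}\label{lem:single}
Let $Y_1,\dots,Y_m$ be words in $H$ with coefficients in $\cA$ and $k\ge2$ letters in total. Denote the indices of the $i$th letter by $x_i,y_i$.
\begin{enumerate}
\item[(a)] $\|K(Y_1,\dots,Y_m)\|_F^2\prec N^{(3-m)/2}$.
\item[(b)] If $m=1$, $k\ge3$ and $b\in\cA$, then $\langle K(Y_1)b\rangle\to0$.
\item[(c)] Let $m=1$ and let the first coefficient be banded. If $K^{far}$ is the part of the sum defining $K(Y_1)$ in which $|x_1-y_2|>\sqrt N$, then $\|K^{far}\|_2\to0$.
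\end{enumerate}
\end{lem}

\begin{proof}
Each coefficient joins some $y_i$ to $x_{i+1}$. Call such a pair a \emph{link}; there are $k-m$ of them. We treat the scalar $\Tr K(Y_1)b$ as the case $m=0$, with an additional link from $y_k$ to $x_1$. Apply the Cauchy--Schwarz inequality in the linked indices, and then \eqref{weighted} and (B$_{3/4}$). The squared norm is $\prec$ a finite sum of expressions
\begin{equation}\label{treesum}
N^{-m}\sum_{x_1,y_1,\dots,x_k,y_k}\ \prod_{e\in E(T)}(1+\rho_e)^{-3/2}\prod_{\text{links}}(1+|y_i-x_{i+1}|)^{-1/2}.
\end{equation}
Here $T$ is a tree on the letters. For each edge $e=\{i,j\}$ we have chosen two \emph{lifts}: either $\{x_i,x_j\},\{y_i,y_j\}$ or $\{x_i,y_j\},\{y_i,x_j\}$. The length $\rho_e$ is the sum of the distances along the two lifts. Any restriction on the indices in the original sum can be retained in \eqref{treesum}.

Put $t_*=\lceil\log_2N\rceil$. A tree edge or link has \emph{scale} $t\le t_*$ if $2^t\le1+\text{length}<2^{t+1}$. There are $\prec1$ assignments of scales, so we fix one. For $0\le t<t_*$, suppose that $j_t$ tree edges and $g_t$ links have scale at most $t$. The lifts of these edges, together with these links, form a graph $G_t$ on the $2k$ symbols $x_i,y_i$. Let $\rk G_t$ be the number of edges of a spanning forest of $G_t$.

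Choose the spanning forests nested and sum the indices along them. This shows that there are at most $CN^{2k}\prod_t2^{-\rk G_t}$ terms. Each summand is at most
\[
CN^{-3(k-1)/2-(k-m)/2}\prod_t2^{3j_t/2+g_t/2}.
\]
So the contribution to \eqref{treesum} is at most
\begin{equation}\label{scales}
CN^{(3-m)/2}\prod_{t<t_*}2^{a_t},\qquad a_t=\tfrac32j_t+\tfrac12g_t-\rk G_t .
\end{equation}

We claim that
\begin{equation}\label{ranks}
\rk G_t\ge2j_t,\qquad\text{and}\qquad\rk G_t\ge j_t+g_t\quad\text{if }g_t<k .
\end{equation}
The first bound holds because the lifts of a forest form two disjoint copies of it. For the second, identify each edge of $G_t$ with the linear form given by the difference of its endpoints. Then $\rk G_t$ is the dimension of the span of these forms. Put $d_i=x_i-y_i$. The span contains the $g_t$ link forms and one form $d_i\pm d_j$ for each of the $j_t$ tree edges. The latter forms are independent because their edges form a forest. Also $d_1,\dots,d_k$ and the $g_t<k$ link forms are jointly independent, being the edges of a disjoint union of paths. This proves \eqref{ranks}.

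Averaging the two bounds gives $a_t\le0$ when $g_t<k$. This proves (a).

For (b), let $g_t=k$. Dropping one link gives $\rk G_t\ge j_t+k-1$. So $a_t\le0$ unless $j_t=k-1$, and then $a_t\le1/2$. Put $\delta=1/(5k)$. The terms in which every index is within $N^\delta$ of $x_1$ or $y_1$ contribute at most $CN^{-k/2+2+2k\delta}=o(N)$ to the trace, by direct counting. For the other terms, $j_t=k-1$ forces $k2^{t+1}\ge N^\delta$. By \eqref{scales}, the squared modulus of their sum is $\prec N^{3/2+(1-\delta)/2}$, hence $o(N^2)$.

For (c), let $\ell$ be the band width, and consider $t$ with $\ell+1\le2^t\le\sqrt N/(2k)$. The link $\{y_1,x_2\}$ belongs to $G_t$. If $a_t=0$, then $\rk G_t=2j_t$, so $y_1$ and $x_2$ are already joined by a path of lifts. Exchanging every $x_i$ with $y_i$ turns it into a path of lifts from $x_1$ to $y_2$. This gives $|x_1-y_2|\le k2^{t+1}\le\sqrt N$, which is excluded. Hence $a_t\le-1/2$ for all these $t$, and $\|K^{far}\|_F^2\prec N^{3/4}$.
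\end{proof}

\begin{lem}\label{lem:bounded}
We have $\|H\|_4\le C$ and $\|X\|_p\le C_p$ for every finite $p$. In particular, $\|X\|\prec1$.
\end{lem}

\begin{proof}
Primes denote independent copies. The cumulant expansion gives
\[
\|H\|_4^4=\langle K(H^4)\rangle+2\langle\cS(I)^2\rangle+\E\langle HH'HH'\rangle .
\]
The last term has modulus at most $\|HH'\|_2^2=\langle\cS(I)^2\rangle$. So the first claim follows from \eqref{Sband} and Lemma \ref{lem:single}(b).

Let $p\ge4$ be even. Since $\chi^2\in\cA$, the same lemma gives $\langle K(X^p)\rangle\to0$. Express this cumulant by \eqref{copies}. The term with one colour is $\|X\|_p^p$, and every other term has two adjacent letters of different colours. By H\"older's inequality,
\begin{equation}\label{selfbound}
\|X\|_p^p\le C+C\|XX'\|_{p/2}\|X\|_p^{p-2}.
\end{equation}
Consider the linear map $R\mapsto RX'$ on random matrices that are functions of $X$. By \eqref{variance} and independence, its norm from $L^2$ to $L^2$ is at most $\varepsilon^{-1/2}$. Its norm from $L^\infty$ to $L^p$ is at most $\|X\|_p$. By interpolation, its norm from $L^p$ to $L^q$, where $1/q=2/p-2/p^2$, is at most $\varepsilon^{-1/p}\|X\|_p^{1-2/p}$. Since $q>p/2$, inequality \eqref{selfbound} gives
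\[
\|X\|_p^p\le C+C\|X\|_p^{p-2/p},
\]
so $\|X\|_p$ is bounded. Finally, $\E\|X\|^p\le N\|X\|_p^p$ for arbitrarily large $p$, which gives $\|X\|\prec1$.
\end{proof}

\begin{lem}\label{lem:leaf}
If $Y$ is a word in $X$ with coefficients in $\cA$ and at least three letters, then $\|K(Y)\|_2\to0$.
\end{lem}

\begin{proof}
By \eqref{copies} and Lemma \ref{lem:bounded}, $\|K(Y)\|_3$ is bounded. So it suffices to show $\|K(Y)\|_1\to0$. Write $Y=\chi Z\chi R$, where $Z=HaH$, $a=\chi b_1\chi$, and $R$ contains the remaining letters. Replacing $a$ by $a'$ changes $K(Y)$ in $\|\cdot\|_1$ by at most $C\|H\|_4^2\|a-a'\|_4$. We may therefore assume that $a$ is banded.

Split $Z=Z_{near}+Z_{far}$, where $Z_{near}$ keeps the entries within distance $\sqrt N$ of the diagonal. The contribution of $Z_{far}$ tends to zero by Lemma \ref{lem:single}(c).

In \eqref{copies} we may replace $Z_{near}^\lambda$ by $Z_{near}^\lambda-\E Z^\lambda_{near}$. Indeed, the subtracted terms sum to a cumulant in which the first two letters are independent of the others, and this vanishes. It remains to bound the variance of $Z^\lambda_{xz}$.

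This variance is $N^{-2}$ times a sum, with bounded weights, of covariances of $w_{xy}w_{uz}$ and $w_{x\tilde y}w_{\tilde uz}$, with the appropriate colours. Here $|y-u|,|\tilde y-\tilde u|\le\ell$. Expanding in cumulants bounds each covariance by
\[
C\sum_{\alpha\in\{xy,\,uz\}}\ \sum_{\tilde\alpha\in\{x\tilde y,\,\tilde uz\}}(1+\rho(\alpha,\tilde\alpha))^{-3/4}.
\]
For fixed $y,u$, the sum over $\tilde y,\tilde u$ is $O(N^{1/4})$. Thus $\mathrm{Var}\,Z^\lambda_{xz}=O(N^{-3/4})$, and $\|Z_{near}^\lambda-\E Z_{near}^\lambda\|_2^2=O(N^{-1/4})$. H\"older's inequality finishes the proof.
\end{proof}

\subsection{Estimates on irreducible partitions}

An \emph{interval} is a nonempty set of consecutive letters of one word. It is \emph{closed} for a partition $\pi$ if it is a union of blocks. We call $\pi$ \emph{irreducible} if no interval is closed.

\begin{lem}\label{lem:irreducible}
Let $Y_1,\dots,Y_m$ be words in $X$ with coefficients in $\cA$.
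\begin{enumerate}
\item[(a)] If $\pi$ is irreducible, then $\|K_\pi(Y_1,\dots,Y_m)\|_F^2\prec N^{m/4}$.
\item[(b)] If $m=1$, $\pi$ has at least two blocks, and the whole word is the only closed interval, then $\|K_\pi(Y_1)\|_F^2\prec N^{3/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: reduced words.} Let $\mathcal{I}$ be a family of intervals of a coloured word $Y^\lambda$. Replace the letters covered by $\mathcal{I}$ with new independent copies of $X$. Two such letters receive the same copy exactly when they have the same colour and lie in the same members of $\mathcal{I}$. Take the expectation over the new copies, and call the result $Y^\lambda_{\mathcal{I}}$. Define the \emph{reduced word}
\[
[Y^\lambda]=\sum_{\mathcal{I}}(-1)^{|\mathcal{I}|}\,Y^\lambda_{\mathcal{I}} .
\]
By Lemma \ref{lem:bounded} and Jensen's inequality, $\|[Y^\lambda]\|\prec1$. In a cumulant expansion, the replacement retains exactly those $\pi\le\lambda$ for which all members of $\mathcal{I}$ are closed. Inclusion--exclusion gives
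\begin{equation}\label{reduced}
\E\bigotimes_i[Y_i^\lambda]=\sum_{\pi\le\lambda,\ \pi\text{ irreducible}}K_\pi .
\end{equation}
By M\"obius inversion, each irreducible $K_\pi$ is a linear combination of such expectations.

For a random tensor $\Xi$ and an independent copy $\Xi'$ we have $\|\E\Xi\|_F^2=\E(\Xi,\Xi')$. So (a) follows from H\"older's inequality once we prove
\begin{equation}\label{overlap}
\big|\big([Y^\lambda],[Y^\lambda]'\big)\big|\prec N^{1/4}
\end{equation}
for all coloured words. We do this by induction on the number of letters.

\emph{Step 2: removing one block.} Let $\pi$ be a partition on $p$ words, and let $B$ be a block that meets exactly $Y_1,\dots,Y_j$. Suppose $B$ consists of $j+u$ maximal intervals. Deleting them leaves $u$ \emph{inner} words, each lying between two of these intervals, at most $2j$ \emph{outer} words, and $Y_{j+1},\dots,Y_p$. Assume that $\pi\setminus\{B\}$ is irreducible on these words and that \eqref{overlap} holds for the inner ones.

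Let $K_B$ be the cumulant tensor of the $j+u$ intervals, with the adjacent coefficients attached. Lemma \ref{lem:single}(a) and $\chi\in\cA$ give $\|K_B\|_F^2\prec N^{(3-j-u)/2}$. Applying Step 1 to $\pi\setminus\{B\}$, we write $K_\pi$ as a linear combination of tensors
\begin{equation}\label{removed}
\E\big(\Phi\otimes[Y^\lambda_{j+1}]\otimes\dots\otimes[Y_p^\lambda]\big).
\end{equation}
Here $\Phi$ is obtained by contracting $K_B$ with the tensor product $\Xi$ of the reduced inner words, and then multiplying by the reduced outer words. Regarding the contraction as a linear map, for every integer $q\ge1$ we have
\begin{align*}
\E\|K_B\Xi\|_F^{2q}&=\Tr\big[(K_B^*K_B)^{\otimes q}\,\E(\Xi\Xi^*)^{\otimes q}\big]\\
&\le\|K_B\|_F^{2q}\big(\E|(\Xi,\Xi')|^{2q}\big)^{1/2}.
\end{align*}
By assumption, $|(\Xi,\Xi')|\prec N^{u/4}$. The outer words have operator norm $\prec1$. Therefore
\begin{equation}\label{Phi}
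\|\Phi\|_F^2\prec N^{(3-j)/2-u/4}.
\end{equation}

\emph{Step 3: the induction.} Suppose \eqref{overlap} holds for all words shorter than $Y$; this is vacuous if $Y$ has one letter. Fix an even $p$. Let $\Omega$ be the maximum over colourings of the $L^p$ norm of the left side of \eqref{overlap}. It is finite, and it is the same for $Y^*$. If $R=[Y^\lambda]$ attains the maximum, then
\[
\Omega^p=\big\|\E\big(R^{\otimes p/2}\otimes(R^*)^{\otimes p/2}\big)\big\|_F^2 .
\]
By \eqref{reduced}, the expectation is a sum of irreducible $K_\pi$ on $p$ words. In each of them the first word is not closed, so some block meets $j\ge2$ words. Its inner words are shorter than $Y$, so Step 2 applies. Since $(3-j)/2\le j/4$, we get $\|\Phi\|_F^2\prec N^{j/4}$. By H\"older's inequality, the squared norm of \eqref{removed} satisfies
\[
\E\Big[(\Phi,\Phi')\prod_{i>j}\big([Y_i^\lambda],[Y_i^\lambda]'\big)\Big]\prec N^{j/4}\,\Omega^{p-j}.
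\]
Hence $\Omega^p\prec\sum_{j=2}^pN^{j/4}\Omega^{p-j}$, and so $\Omega\prec N^{1/4}$. This proves \eqref{overlap} and (a).

For (b), remove any block. It is not an interval, so $j=1$ and $u\ge1$. The remaining partition is irreducible, and \eqref{Phi} gives the claim.
\end{proof}

\subsection{Proofs of Proposition \ref{prp:moments} and Theorem \ref{thm:law}}

\begin{proof}[Proof of Proposition \ref{prp:moments}]
First we check that $\E XbX=\chi\cS(\chi b\chi)\chi$ belongs to $\cB$ whenever $b$ does. By \eqref{variance} and the Cauchy--Schwarz inequality, its operator norm is at most $\|b\|/\varepsilon$. Since $\|\cS(a)\|_1\le\|H\|_4^2\|a\|_2$, it is a limit in $\|\cdot\|_1$, uniformly in $N$, of sequences $\chi\cS(a)\chi$ with $a$ banded. These satisfy $\|\partial_\theta(\chi\cS(a)\chi)\|_1=O(|\theta|^{1/4})$ by \eqref{Sband}, as required.

Now let $m\in\{1,2\}$, let $Y_i$ be words in $X$ with coefficients in $\cB$, and let $a_i\in\cB$. We claim that
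\[
\mathrm{val}(\pi)=N^{-m}\Tr\Big[K_\pi(Y_1,\dots,Y_m)\bigotimes_ia_i\Big]
\]
tends to zero, unless $\pi$ is a union of non-crossing pairings of the individual words. We use induction on the number of letters. By \eqref{copies} and Lemma \ref{lem:bounded}, $\mathrm{val}(\pi)$ is bounded. On sets of bounded operator norm it is also Lipschitz in each coefficient and each $a_i$ for $\|\cdot\|_2$, uniformly in $N$. So we may assume that all these matrices are banded.

If $\pi$ is irreducible, Lemma \ref{lem:irreducible}(a) gives $|\mathrm{val}(\pi)|\prec N^{-m+m/8+m/2}$, which tends to zero. Otherwise take a minimal closed interval. Its blocks contribute a deterministic matrix $R$, which takes the place of that interval in the word. There are four cases.
\begin{itemize}
\item If the interval is one letter, then $R=0$ by (A).
\item If it is one block of at least three letters, then $\|R\|_2\to0$ by Lemma \ref{lem:leaf}.
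\item If it contains several blocks, then $\|R\|_2\to0$ by Lemma \ref{lem:irreducible}(b).
\item If it is one block of two letters, then $R=\E XbX\in\cB$.
\end{itemize}
In the first three cases, \eqref{copies} for the remaining blocks and H\"older's inequality give $\mathrm{val}(\pi)\to0$. In the last case we merge $R$ with the neighbouring deterministic matrices and apply the induction hypothesis. A word with no letters left gives a bounded scalar factor. Repeated removal of adjacent pairs exhausts $\pi$ exactly when it is a union of non-crossing pairings, so the claim follows.

Taking $Y_i=X^k$ and $a_i=I$, we obtain $\E\langle X^k\rangle=m_k^{(N)}+o(1)$ and $\E\langle X^k\rangle^2=(m_k^{(N)})^2+o(1)$. Since $m_k^{(N)}$ is real and bounded, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Write $H=\sum_a\xi_aA_a$, with deterministic Hermitian matrices $A_a$ and real random variables $\xi_a$ that are orthonormal in $L^2$. Then $\cS(R)=\sum_aA_aRA_a$. Let $\zeta_a$ be free standard semicircular variables with trace $\tau$, and put
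\[
\mathbf{H}=\sum_aA_a\otimes\zeta_a,\qquad\mathbf{X}=\sum_a\chi A_a\chi\otimes\zeta_a .
\]
We use three standard facts about such operators; see \cite[Chapter 9]{MS} and \cite{BBvH}.
\begin{itemize}
\item The solution of \eqref{MDE} is $M(z)=(\mathrm{id}\otimes\tau)(\mathbf{H}-z)^{-1}$.
\item By the free Wick formula, the $k$th moment of $\mathbf{X}$ is $m_k^{(N)}$.
\item By the free Khintchine inequality, $\|\mathbf{X}\|\le2\|\E X^2\|^{1/2}\le2\varepsilon^{-1/2}$.
\end{itemize}

Every subsequence thus has a further subsequence along which the spectral measure of $\mathbf{X}$ converges, with its moments, to a compactly supported law. By Proposition \ref{prp:moments}, the empirical distribution of $X$ converges in probability to the same law. Hence the difference of their Stieltjes transforms tends to zero in probability. Being bounded, it also tends to zero in $L^1$.

It remains to remove the truncation. By orthonormality, $\|\mathbf{H}-\mathbf{X}\|_2=\|H-X\|_2$. Since $(I-\chi)^2\le\varepsilon\cS(I)$,
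\[
\|H-X\|_2^2\le4\|(I-\chi)H\|_2^2=4\langle(I-\chi)^2\cS(I)\rangle\le4\varepsilon\langle\cS(I)^2\rangle\le C\varepsilon,
\]
where $C$ does not depend on $\varepsilon$. The resolvent identity now gives
\[
\limsup_{N\to\infty}\E\big|S^{(N)}(z)-\langle M(z)\rangle\big|\le\frac{C\sqrt\varepsilon}{(\mathrm{Im}\,z)^2}.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
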